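# Are the Query Coins Enough? Deterministic Recommendations in Contextual Active Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The contextual active model selection algorithm CAMS recommends a model deterministically on i.i.d. streams and at random on adversarial ones. Yet it already tosses a coin in every round, to decide whether to buy the label. We ask whether these coins alone protect a deterministic recommendation against an oblivious adversary. For the importance-weighted leader they do, under *every* adaptive query rule with probabilities in $[\varepsilon,1/2]$. With $m$ policies and $B=\varepsilon T$, the regret is at most $m^2TB^{-1/4}$. The exponent is sharp. A rule that switches between two rates of bounded ratio can force regret $TB^{-1/4-\delta}$ with two models, for any $\delta>0$, whereas a constant rate gives $O(TB^{-1/2})$. For the query rules of CAMS and Model Picker we prove an $O(T^{3/4})$ bound, although other rules with the same exploration floor suffer nearly $T^{7/8}$. The weighted vote that CAMS uses by default has no such protection: its regret can be linear.

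## 1 Introduction

In contextual active model selection, introduced by Liu, Xia, Stevens and Chen [1], a learner picks a pre-trained classifier for each incoming instance and buys only some of the labels. Their algorithm, CAMS, must be told what kind of stream it faces. On a stochastic stream it follows a weighted vote of its policies, or the leading policy in the variant CAMS-MAX. On an adversarial stream it samples a policy. Model Picker [2] makes a similar distinction. Both papers give the classical reason: a deterministic learner can be forced to have linear regret.

That argument does not settle the matter here, because the recommendation depends on which labels were bought, and this set is random. We therefore ask:

> *If the deterministic recommendation is run on an adversarial stream, is the randomness of the active queries enough, and at what price?*

For labels sampled at a constant rate, Li and Tewari [3] showed that following the leader has sublinear regret. Their proof uses anti-concentration for sums of independent variables. An active learner chooses each query probability after seeing its own estimates. It thus controls the variance of the noise that is supposed to protect it, and it can make that noise accumulate at a tie.

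Our contributions are as follows (see Table 1).

- **A guarantee for all query rules.** The leader has regret at most $m^2TB^{-1/4}$ whenever the query probabilities lie in $[\varepsilon,1/2]$. Nothing else is assumed about the rule.
- **A matching exponent.** The exponent $1/4$ cannot be improved, even for two models. In the worst case over rules, adaptivity essentially squares the number of labels needed for a given average regret.
- **The two deterministic modes of CAMS.** Under the query rule of CAMS, the leader has regret $O(T^{3/4})$ and the weighted vote can have regret $\Omega(T)$.

| Recommendation | Query rule | Worst-case regret | Source |
|---|---|---|---|
| sampled policy | any with $z_t\ge\varepsilon$ | $O(TB^{-1/2})$ | argument of [4] |
| leader | constant, $z_t=\varepsilon\le1/2$ | $O(TB^{-1/2})$ | argument of [3] |
| leader | any with $z_t\in[\varepsilon,1/2]$ | $O(TB^{-1/4})$, sharp exponent | Theorems 1, 2 |
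| leader | CAMS or Model Picker | $O(T^{3/4})$ | Theorem 3 |
| weighted vote | CAMS | $\Omega(T)$ | Proposition 4 |

*Table 1: Regret on oblivious streams for a fixed number of policies. Here $z_t$ is the query probability and $B=\varepsilon T$.*

## 2 Related Work

**Active model selection.** Label-efficient prediction [4], Model Picker [2], CAMS [1] and the forecasters of Castro, Hellström and van Erven [5] obtain their general adversarial guarantees by randomizing the prediction. The importance-weighted leader is analyzed on i.i.d. data in [2, 6]. To our knowledge, no adversarial regret bound was known for it under adaptive queries.

**Perturbed leaders.** Following the leader has sublinear regret after independent perturbations [7] or dropout [8]. The closest work is [3], which proves $O(m^2\sqrt{T\log\log T})$ regret when each round is kept independently with probability $1/2$. It also shows that a single sequence of coins fails against an adaptive adversary, so the restriction to oblivious streams is necessary.

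**Controlled martingales.** Gurel-Gurevich, Peres and Zeitouni [9] show that a martingale with bounded, nondegenerate steps can sit at a given point at time $t$ with probability $t^{-a}$, for arbitrarily small $a>0$. Bounding the chance of a tie one round at a time therefore gives no uniform exponent. Theorem 1 is closer to Krylov's $L^2$ occupation estimate for one-dimensional Itô processes [10], and can be read as a discrete relative that allows large jumps. The construction for Theorem 2 alternates concentration in space and in time, an idea suggested by staircase laminates [11]. Our proofs do not invoke these results.

## 3 Problem Statement

**Notations.** There are $k$ classifiers and $c\ge2$ labels. A policy maps each context to a classifier. The extended policy set $\Pi^*$ includes the $k$ constant policies and has size $m\ge2$. We take policies to be deterministic, so that the query coins are the only source of randomness. Let $\ell_{t,i}\in\{0,1\}$ be the loss of the classifier recommended by policy $i$ in round $t$, and let $L_{t,i}=\sum_{s\le t}\ell_{s,i}$. We write $x^+=\max\{x,0\}$ and $x^-=(-x)^+$.

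**The protocol.** The stream $(x_t,y_t)_{t\le T}$ is arbitrary and fixed in advance. In round $t$ the learner sees $x_t$ and follows a policy $i_t$. It then chooses $z_t\in(0,1]$, draws $U_t\sim\mathrm{Ber}(z_t)$, and sees $y_t$ if $U_t=1$.

A *query rule* is any function that computes $z_t$ from $t$ and the learner's observations so far. As in the regret analysis of [1], there is no hard cap on queries. We write $\mathbb E_t$ for expectation given $U_1,\dots,U_{t-1}$. These coins determine $z_t$.

**Performance metric.** The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\ell_{t,i_t}-\min_iL_{T,i}.$$

## 4 Deterministic Recommendations with Active Queries

**Model updates.** As in CAMS, the learner maintains the unbiased estimates and weights
$$\tilde L_{t,i}=\sum_{s\le t}\frac{U_s}{z_s}\ell_{s,i},\qquad q_{t,i}\propto\exp(-\eta_t\tilde L_{t-1,i}).$$

**Contextual model selection.** The *leader* is $i_t=\arg\min_i\tilde L_{t-1,i}$, with ties going to the smallest index. Up to tie-breaking, this is the stochastic mode of CAMS-MAX. The *vote* selects the classifier recommended by the largest total weight under $q_t$. This is the stochastic mode of CAMS.

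**Active queries.** Let $p_{t,y}$ be the $q_t$-weight of the policies whose classifier predicts $y$. A *disagreement rule* has constants $\alpha,\beta>0$ and sets
$$\eta_t=\beta/\sqrt t,\qquad z_t=\min\{1,\max\{\alpha/\sqrt t,\ \phi(p_t)\}\},$$
where $\phi$ satisfies three conditions:

1. $\phi\le1/2$.
2. For some $a>0$, $\phi(p)\ge a\,p_y(1-p_y)$ for all $p$ and $y$.
3. For every $\rho>0$, $\phi$ is Lipschitz on $\{p:\max_yp_y\le1-\rho\}$.

CAMS has $\alpha=1$, $\beta=\sqrt{\ln m}$ and
$$\phi(p)=\frac1{c\ln c}\sum_y(1-p_y)\ln\frac1{1-p_y}.$$
By concavity the sum is at most $(c-1)\ln\frac c{c-1}$, which gives condition 1. Condition 2 holds with $a=1/(c\ln c)$, since $-\ln(1-p)\ge p$. Condition 3 is immediate.

Model Picker has $\alpha=\beta=\sqrt{(\ln m)/2}$ and $\phi(p)=\max_yp_y(1-p_y)$. It also skips unanimous rounds, which changes no difference between estimates.

## 5 Theoretical Analysis

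### 5.1 Arbitrary query rules

Let $V_T=\mathbb E\sum_{t\le T}1/z_t$.

**Theorem 1 (Regret).** *For every query rule with $z_t\le\bar z<1$ and every stream, the leader satisfies*
$$\mathcal R_T\le\frac{m^2}{2\sqrt{1-\bar z}}\;T^{1/2}\,V_T^{1/4}.$$
*In particular, if $z_t\in[\varepsilon,1/2]$ and $B=\varepsilon T$, then $\mathcal R_T\le m^2TB^{-1/4}$.*

Some labels must be skipped, since for $z_t\equiv1$ the leader has linear regret on alternating labels.

The proof, in Appendix A.1, runs the learner twice with independent coins. The stream cancels from the difference of the two runs, leaving a martingale. If one run is often near a tie, then both often are, and this forces the martingale to spread. Its variance limits how far it can do so.

The next theorem shows that this argument gives the right exponent.

**Theorem 2 (Lower Bound).** *For every $\delta\in(0,1/4)$ there is $C_\delta$ with the following property. Suppose $\varepsilon\le1/(2C_\delta)$ and $B=\varepsilon T\ge C_\delta$. Then there are a stream with $k=m=c=2$ and a query rule taking two values, both in $[\varepsilon,C_\delta\varepsilon]$, for which the leader has*
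$$\mathcal R_T\ge TB^{-1/4-\delta}.$$

Thus the worst-case regret over rules with values in $[\varepsilon,1/2]$ is $TB^{-1/4+o(1)}$ for two models, as $\varepsilon\to0$ and $B\to\infty$. The rule in Theorem 2 buys between $B$ and $C_\delta B$ labels in expectation.

The loss requires both adaptive queries and a deterministic recommendation:

- Sampling $i_t\sim q_t$ with a fixed learning rate $\eta$ gives regret at most $(\ln m)/\eta+\eta V_T/2$ under every rule, by the standard analysis. After tuning, this is at most $T\sqrt{2\ln m/B}$.
- At a constant rate $\varepsilon\le1/2$, only exact ties contribute to Lemma 5 below. After $r$ rounds that separate two policies, they tie with probability $O((1+r\varepsilon)^{-1/2})$. The leader then has regret $O(m^2TB^{-1/2})$.

The construction, in Appendix A.2, is recursive. The rule slows the estimation error down near about $\lambda$ sites, and the stream visits these sites in turn. During each visit the same scheme runs at a scale $\lambda^2$ times smaller. Each level shrinks the distance to a tie by $\lambda^2$ and loses only a factor $O(\lambda)$ in probability. Shrinking the distance by $\sqrt B$ therefore costs about $B^{1/4}$.

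### 5.2 Disagreement rules

CAMS has $t^{-1/2}\le z_t\le1/2$ for $t\ge4$. These bounds alone allow regret $T^{7/8-\delta}$. To see this, start with $T/2$ rounds of equal losses and apply Theorem 2 to the remaining rounds with $\varepsilon=\sqrt{2/T}$. The actual rule does better because it varies slowly.

**Theorem 3 (Regret of CAMS-MAX).** *For every disagreement rule there is $C=C(m,\alpha,\beta,\phi)$ such that the leader has $\mathcal R_T\le CT^{3/4}$ on every stream and for every $T$.*

The exponent equals the worst-case exponent that [1] gives for the randomized mode of CAMS, and the leader needs neither the horizon nor the type of stream. Theorem 3 also covers the follow-the-leader version of Model Picker, for which [2] proves constant pseudo-regret on i.i.d. streams with a unique best model. The proof is in Appendix B.1.

The experiments in [1] favor the vote over the leader. On adversarial streams the order is reversed.

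**Proposition 4 (Regret of the Vote).** *With two classifiers and three nonconstant policies, there are streams on which the vote, under the query rule of CAMS, has $\mathcal R_T=\Omega(T)$.*

The proof is in Appendix B.2. Contexts are essential here, since with only constant policies the vote is the leader.

## 6 Conclusion

The query coins suffice to protect the leader, however adaptively they are tossed, provided that they remain random and the importance weights are controlled. The worst-case price is a change from $B^{-1/2}$ to $B^{-1/4}$ in average regret. They do not protect the weighted vote.

Two questions remain open. We have not determined the optimal dependence on $m$. Also, the rule in Theorem 2 is built for its stream, and we do not know whether the exponent $3/4$ is tight for CAMS-MAX itself.

## A Proofs for Arbitrary Query Rules

We first record the usual be-the-leader argument [7] as an identity. Define the *overshoot*
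$$O_t=\tilde L_{t,i_t}-\min_i\tilde L_{t,i}\ge0.$$
For a pair $i<j$, suppressed from the notation, put
$$A_t=\tilde L_{t,j}-\tilde L_{t,i},\qquad g_t=\ell_{t,j}-\ell_{t,i},$$
$$o_t=(|g_t|-z_t|A_{t-1}|)^+\,\mathbb I\{g_tA_{t-1}\le0\}.$$
Then $A_t=A_{t-1}+g_tU_t/z_t$ and $0\le o_t\le1$.

**Lemma 5.** *The leader satisfies*
$$\mathcal R_T\le\mathbb E\sum_tO_t\le\sum_{i<j}\sum_t\mathbb Eo_t.$$
*If $m=2$, then also $\mathcal R_T\ge\mathbb E\sum_tO_t-\frac12\sqrt{V_T}$.*

*Proof.* Since $i_t$ minimizes $\tilde L_{t-1}$,
$$U_t\ell_{t,i_t}/z_t=O_t+\min_i\tilde L_{t,i}-\min_i\tilde L_{t-1,i}.$$
Summing and taking expectations gives
$$\mathcal R_T=\mathbb E\sum_tO_t-\Big(\min_iL_{T,i}-\mathbb E\min_i\tilde L_{T,i}\Big).$$
The bracket is nonnegative by Jensen's inequality. For $m=2$ it equals $\frac12(\mathbb E|A_T|-|\mathbb EA_T|)$. This is at most $\frac12\sqrt{V_T}$, because
$$\operatorname{Var}A_T=\mathbb E\sum_tg_t^2(1/z_t-1)\le V_T.\tag{1}$$
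Finally, $O_t=0$ unless $U_t=1$, so
$$\mathbb E_tO_t=\max_j\big\{\ell_{t,i_t}-\ell_{t,j}-z_t(\tilde L_{t-1,j}-\tilde L_{t-1,i_t})\big\}.\tag{2}$$
A positive term in (2) equals $o_t$ for the pair $\{i_t,j\}$. ∎

### A.1 Proof of Theorem 1

**Lemma 6.** *If $z_t\le\bar z$ for all $t$, then for every pair,*
$$2(1-\bar z)\sum_t(\mathbb Eo_t)^2\le\sqrt{2V_T}.$$

*Proof.* Run an independent copy of the learner on the same stream, and mark its variables with primes. In this proof $\mathbb E_t$ conditions on the past of both runs. The increments of $A_t$ and $A'_t$ both have conditional mean $g_t$, so $Y_t=A_t-A'_t$ is a martingale. We claim that
$$\mathbb E_t|Y_t|-|Y_{t-1}|\ge2(1-\bar z)\,o_to'_t.\tag{3}$$

If $o_to'_t=0$, this is Jensen's inequality. Otherwise, after negating the processes if necessary, we may assume $g_t<0$, and hence $A_{t-1},A'_{t-1}\ge0$. After exchanging the copies if necessary, $0\le Y_{t-1}\le A_{t-1}$.

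With conditional probability $z_t(1-z'_t)$ we have $U_t=1$ and $U'_t=0$. In that case $Y_t^-\ge|g_t|/z_t-A_{t-1}=o_t/z_t$. Using $|y|=y+2y^-$ and the martingale property,
$$\mathbb E_t|Y_t|-|Y_{t-1}|=2\,\mathbb E_tY_t^-\ge2(1-z'_t)\,o_t\ge2(1-\bar z)\,o_to'_t.$$
This proves (3).

By independence, $\mathbb E[o_to'_t]=(\mathbb Eo_t)^2$. Sum (3) over $t$ and take expectations. The result follows because $\mathbb E|Y_T|\le\sqrt{2V_T}$ by (1). ∎

*Proof of Theorem 1.* By Lemma 5, Cauchy–Schwarz and Lemma 6,
$$\mathcal R_T\le\binom m2\left(\frac{T\sqrt{2V_T}}{2(1-\bar z)}\right)^{1/2}\le\frac{m^2}{2\sqrt{1-\bar z}}\,T^{1/2}V_T^{1/4}.$$
For the last claim, take $\bar z=1/2$ and use $V_T\le T/\varepsilon=T^2/B$. ∎

### A.2 Proof of Theorem 2

**Parameters.** Fix a multiple $\lambda$ of 40 with $\lambda^{2\delta}\ge640$, and let $K=\lfloor1/\varepsilon\rfloor$. The rule uses the two rates
$$z_{\rm fast}=1/K,\qquad z_{\rm slow}=512\lambda/K.$$
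The names describe how quickly the estimation error diffuses. If $C_\delta\ge1024\lambda$, both rates lie in $[\varepsilon,C_\delta\varepsilon]\subseteq[\varepsilon,1/2]$. For $h\ge0$ put
$$w_h=\lambda^{2h+1}K,\qquad\tau_h=\lambda^{4h+2}K,\qquad\text{so that }w_h^2=K\tau_h.$$

**Streams as paths.** Model 1 always predicts 0 and model 2 always predicts 1. A path $(\gamma_t)$ with $\gamma_0=0$ and steps $\pm1$ defines a stream through $g_t=\gamma_{t-1}-\gamma_t$. On this stream,
$$M_t=A_t+\gamma_t$$
is a martingale. Its steps have size at most $K$ and conditional variance $1/z_t-1\le K$. The leader is determined by the sign of $A_t=M_t-\gamma_t$. The path is a fixed sequence built into the rule, so the rule can compute $M_t$ from its own estimates.

**The path.** A *level-$h$ block with center $x$* is a path of length $\tau_h$ from $x$ to $x$, defined recursively.

At level 0 the path moves straight through
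$$x\to x+4w_0\to x-4w_0\to x+4w_0\to x,$$
and then steps back and forth for the remaining rounds. This fits because $24w_0\le\tau_0$ and both numbers are even.

At level $h\ge1$, write $w=w_{h-1}$, $\tau=\tau_{h-1}$ and $D=\lambda w$. The numbers $D$ and $\tau$ are even, and $D\le\tau$. Call the points $x+jD$, $j\in\mathbb Z$, *sites*. The path visits sites in the periodic order
$$j=1,2,\dots,4\lambda,\ 4\lambda-1,\dots,-4\lambda,\ -4\lambda+1,\dots,0.$$
A visit consists of $\tau$ rounds that lead to the site, padded with back-and-forth steps, followed by a level-$(h-1)$ block centered there. We call the latter a *sub-block*. One period lasts $32\lambda\tau$ rounds, and the block consists of $\lambda^3/32$ periods. The visited sites are exactly those within $4\lambda D=4w_h$ of $x$.

**The rule.** On a level-0 block, $\mathrm{Routine}(0)$ uses $z_{\rm fast}$ throughout. On a level-$h$ block with $h\ge1$, $\mathrm{Routine}(h)$ repeats the following cycle until the block ends.

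1. *Search.* Use $z_{\rm fast}$ until $M$ is within $w/2$ of a site. If that site is farther than $4w_h$ from $x$, give up and use $z_{\rm fast}$ for the rest of the block.
2. *Wait.* Use $z_{\rm slow}$ until the next sub-block centered at that site begins.
3. *Descend.* Run $\mathrm{Routine}(h-1)$ on that sub-block.

**Lemma 7.** *Suppose $\mathrm{Routine}(h)$ starts on a level-$h$ block with center $x$, from a history with $|M-x|\le w_h$. Given this history, the expected total overshoot in the block is at least*
$$u_h=\tfrac34K\,(\lambda^3/640)^h.$$

*Proof.* All probabilities are conditional on the given history. The displacement of $M$ over the block has variance at most $K\tau_h=w_h^2$. By Doob's inequality, the event
$$G=\{|M-x|\le3w_h\text{ throughout the block}\}$$
has probability at least $3/4$. We proceed by induction on $h$.

*Base case.* On $G$, the process $A=M-\gamma$ is negative, later positive, and later negative again. Its steps are $0$ or $\pm K$, so it stays in $v+K\mathbb Z$ for some $v\in[0,K)$. It must therefore step from $v-K$ to $v$, and also from $v$ to $v-K$. These steps have overshoots $v$ and $K-v$, which sum to $K$.

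*Inductive step.* We bound the duration of a cycle and then count the descents that start near their site. A phase still running at the end of the block is cut off there.

A wait lasts at most $32\lambda\tau$ rounds. Its displacement therefore has second moment at most
$$32\lambda\tau\cdot\frac K{512\lambda}=\frac{w^2}{16}.\tag{4}$$
A descent lasts $\tau$ rounds, and its displacement has second moment at most $w^2$.

Consider a search that starts between the sites $s$ and $s+D$, at distance $d$ from the nearer one. Since $K\le w/2$, the process stays in $[s,s+D]$ up to and including the end of the search. The function $(M-s)(s+D-M)$ is nonnegative there and starts at a value at most $dD$. It decreases by $K-1$ per round in conditional expectation. By optional stopping, the expected length of the search is at most $2dD/K$.

For the first search, $d\le D/2$, so this bound is at most $\lambda^2\tau$. For a later search, $d$ is at most $w/2$ plus the absolute displacements in the preceding wait and descent. Setting $d=0$ if the search never starts, we get $\mathbb Ed\le w/2+w/4+w\le2w$. Its expected length is thus at most $4\lambda\tau$.

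Let $n=\lambda^3/160$. Let $\theta$ be the number of rounds spent in the first $n$ cycles, not counting rounds after giving up. Then
$$\mathbb E\theta\le\lambda^2\tau+37\lambda n\tau\le\lambda^4\tau/4=\tau_h/4,$$
so $\mathbb P(\theta=\tau_h)\le1/4$. On $G$ the routine never gives up, because $3w_h+w/2\le4w_h$. Hence all $n$ cycles are completed on $G\cap\{\theta<\tau_h\}$, an event of probability at least $1/2$.

For $r\le n$, let $E_r$ be the event that the $r$-th descent takes place and starts with $M$ within $w$ of its site. By (4) and Chebyshev's inequality, the $r$-th wait moves $M$ by more than $w/2$ with probability at most $1/4$. Therefore $\mathbb P(E_r)\ge1/4$.

The event $E_r$ is determined when that descent starts. On $E_r$, the induction hypothesis gives conditional expected overshoot at least $u_{h-1}$ during the descent. Descents occupy disjoint rounds and all overshoots are nonnegative. The expected total is thus at least $nu_{h-1}/4=u_h$. ∎

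*Proof of Theorem 2.* Put $b=T/K\in[B,2B]$, and take $C_\delta\ge\lambda^2$. Let $h\ge0$ be the largest integer with $\tau_h\le T$, so that $\lambda^{4h}>b/\lambda^6$.

Use a level-$h$ block with center 0 and run $\mathrm{Routine}(h)$ on it. In the remaining rounds, continue the path arbitrarily and use $z_{\rm fast}$. Since $640\le\lambda^{2\delta}$,
$$u_h\ge\tfrac34K(\lambda^{4h})^{3/4-\delta/2}\ge\tfrac34\lambda^{-5}Kb^{3/4-\delta/2}.$$
Also $V_T\le KT=K^2b$. Lemmas 5 and 7 give
$$\mathcal R_T\ge T\left(\tfrac34\lambda^{-5}b^{-1/4-\delta/2}-\tfrac12b^{-1/2}\right).$$
This is at least $TB^{-1/4-\delta}$ once $B$ exceeds a constant depending only on $\delta$. ∎

## B Proofs for Disagreement Rules

### B.1 Proof of Theorem 3

Constants in this subsection depend only on $m,\alpha,\beta,\phi$. Let $t_0=\lceil4\alpha^2\rceil$. For $t\ge t_0$, let $\zeta_t(q)\le1/2$ be the query probability that round $t$ would use if the weights were $q$. Each $\zeta_t$ is a deterministic function, because the stream is fixed.

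We use Esseen's inequality [12]. There is an absolute constant $C_E$ such that every real random variable $X$ and every $s>0$ satisfy
$$\mathbb P(|X|\le1/s)\le\frac{C_E}s\int_{-s}^s|\mathbb Ee^{\iota\xi X}|\,d\xi,\qquad\iota=\sqrt{-1}.\tag{5}$$

**Lemma 8.** *There is $C_1$ such that $\|q_{t+1}-q_t\|_1\le C_1/\sqrt t$ for all $t\ge t_0$ and all outcomes of the coins.*

*Proof.* First keep the learning rate at $\eta_t$. A query multiplies the weight of every erring policy by $e^{-\vartheta}$, where $\vartheta=\eta_t/z_t\le\beta/\alpha$. With $p=p_{t,y_t}$, the normalized weights move in $\ell_1$ by
$$\frac{2p(1-p)(1-e^{-\vartheta})}{p+(1-p)e^{-\vartheta}}\le2p(1-p)\vartheta e^\vartheta\le\frac{2e^{\beta/\alpha}}a\,\eta_t.$$
The last step uses condition 2.

Next vary the learning rate $\eta$. Put $\Delta_i=\tilde L_{t,i}-\min_j\tilde L_{t,j}$. Since $q_i\le e^{-\eta\Delta_i}$, we have $\|\partial_\eta q\|_1\le2\sum_iq_i\Delta_i\le m/\eta$. Passing from $\eta_t$ to $\eta_{t+1}$ thus adds at most $m/(2t)$. ∎

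Set $\rho=e^{-\beta/\alpha}/(3m)$ and $z_*=a\rho^2$. Fix a pair $i<j$ and let $Q=\{q:q_i,q_j\ge\rho\}$. If $g_t\ne0$, the two policies predict different labels. Conditions 1–3 then show that, on $Q$, the function $\zeta_t$ takes values in $[z_*,1/2]$ and is Lipschitz, uniformly in $t$.

A *window* starting at $s\ge t_0$ consists of the rounds $s,\dots,s+\lfloor\rho\sqrt s/C_1\rfloor$, cut off at $T$. By Lemma 8, the total $\ell_1$ movement of the weights within a window is at most $\rho$.

**Lemma 9.** *Condition on a history before round $s$ with $q_{s,i},q_{s,j}\ge2\rho$. Let $t_1<\dots<t_n$ be the rounds with $g_t\ne0$ in the window starting at $s$. Then*
$$\sum_{r=1}^n\mathbb P(|A_{t_r-1}|\le1/z_*)\le C\sqrt n.$$

*Proof.* The weights stay in $Q$ throughout the window. Write $X_r=A_{t_r-1}$ and $q^r=q_{t_r}$. The numbers $d_v=\mathbb E\|q^{v+1}-q^v\|_1$ satisfy $\sum_{v<n}d_v\le\rho$.

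Let $\chi(z,\xi)=1-z+ze^{\iota\xi/z}$. For $z\in[z_*,1/2]$ and $|\xi|\le z_*$,
$$|\chi|\le e^{-\xi^2/3},\qquad|\partial_z\chi|\le\frac{\xi^2}{2z_*^2}.\tag{6}$$
To check this, put $\omega=\xi/z\in[-1,1]$. The first bound follows from $|\chi|^2=1-2z(1-z)(1-\cos\omega)$ and $1-\cos\omega\ge\omega^2/3$. For the second, $\partial_z\chi=e^{\iota\omega}(1-\iota\omega)-1$ vanishes at $\omega=0$ and has $\omega$-derivative $\omega e^{\iota\omega}$.

Put $\chi_u(q)=\chi(\zeta_{t_u}(q),g_{t_u}\xi)$. By (6), this function is $C\xi^2$-Lipschitz on $Q$. Fix $r\ge2$ and define
$$F_v=e^{\iota\xi X_v}\prod_{u=v}^{r-1}\chi_u(q^v),\qquad1\le v\le r.$$
Then $F_r=e^{\iota\xi X_r}$ and $|F_1|\le e^{-(r-1)\xi^2/3}$. For $v<r$, averaging over the coin $U_{t_v}$ gives
$$\mathbb EF_v=\mathbb E\Big[e^{\iota\xi X_{v+1}}\prod_{u=v+1}^{r-1}\chi_u(q^v)\Big].$$
This differs from $\mathbb EF_{v+1}$ only in using $q^v$ in place of $q^{v+1}$. There are $l=r-1-v$ factors, and replacing them one at a time yields
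$$|\mathbb EF_{v+1}-\mathbb EF_v|\le C\,d_v\,l\xi^2e^{-l\xi^2/3}.$$
The right side vanishes for $l=0$. For $l\ge1$ its integral over $\xi$ is at most $Cd_v/\sqrt l$. Telescoping and applying (5), we obtain
$$\mathbb P(|X_r|\le1/z_*)\le\frac C{\sqrt{r-1}}+C\sum_{v\le r-2}\frac{d_v}{\sqrt{r-1-v}}.$$
Sum over $2\le r\le n$, and bound the term $r=1$ by one. ∎

*Proof of Theorem 3.* Suppose $t\ge t_0$ and $\mathbb E_tO_t>0$. By (2), the leader and some other policy form a pair with $g_t\ne0$ and $|A_{t-1}|<1/z_t$. The leader has weight at least $1/m$. The other policy has weight at least $e^{-\eta_t/z_t}/m\ge3\rho$. Hence $z_t\ge z_*$ and $|A_{t-1}|\le1/z_*$.

Since $\mathbb E_tO_t\le1$, Lemma 5 gives
$$\mathcal R_T\le t_0+\sum_{i<j}\ \sum_{\substack{t_0\le t\le T\\ g_t\ne0}}\mathbb P\big(q_{t,i},q_{t,j}\ge3\rho,\ |A_{t-1}|\le1/z_*\big).$$

Partition the rounds from $t_0$ to $T$ into consecutive windows. There are $O(\sqrt T)$ windows, each of length $O(\sqrt T)$. A pair contributes nothing to a window unless both of its weights start at $2\rho$ or more. In that case Lemma 9 bounds its expected contribution by $O(T^{1/4})$. Summing over windows and pairs proves the theorem. ∎

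### B.2 Proof of Proposition 4

*Proof.* The two classifiers predict 0 and 1. A context is a pair $(v,y)\in\{0,1,2,3\}\times\{0,1\}$, and its label is $y$. Policy $i\in\{1,2,3\}$ recommends the correct classifier exactly when $v\in\{0,i\}$. Together with the constant policies, this gives $m=5$.

Let the labels alternate, and put $n=3\lfloor10^{-6}T/3\rfloor$. The first $T-n$ rounds have $v=0$. In the last $n$ rounds, $v$ cycles through $1,2,3$. Each of the three policies has total loss $2n/3$, and their cumulative losses never differ by more than one.

Call one of the last $n$ rounds *balanced* if $q_{t,1},q_{t,2},q_{t,3}\in[0.3,0.4]$. In such a round the correct classifier receives weight between $0.3$ and $0.4$, so the vote errs. Condition 2 also gives $z_t\ge0.21/(2\ln2)\ge1/7$.

Let $\sigma$ be the first unbalanced round among the last $n$, or $T+1$ if there is none. Whether $\sigma=t$ is known before the coin $U_t$ is tossed. Doob's inequality gives two estimates.

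- For $i\le3$, the martingale $\tilde L_{t,i}-L_{t,i}$ is zero during the first $T-n$ rounds. Stopped at $\sigma-1$, it has variance at most $7n$. So all three stopped martingales stay within $\sqrt T/50$ of zero, except with probability at most $52500\,n/T<0.06$.
- Each constant policy has cumulative loss at least $T/5$ from round $T-n$ onward, for large $T$. Its estimation error has variance at most $T^{3/2}$. So both estimates stay above $T/6$ from that round onward, except with probability $O(T^{-1/2})$.

Suppose both events hold and $\sigma\le T$. We have $1/\sqrt T\le\eta_\sigma\le1.8/\sqrt T$, so the constant policies have weight $o(1)$ in round $\sigma$. The ratio of any two of the other three weights is at most
$$\exp\big(\eta_\sigma(1+\sqrt T/25)\big)\le1.1$$
for large $T$. Each of these weights therefore lies in $[1/3.2-o(1),\,1.1/3.1]$. Round $\sigma$ is then balanced, a contradiction.

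Thus, for large $T$, the vote errs in all of the last $n$ rounds with probability at least $0.9$. Hence $\mathcal R_T\ge(0.9-2/3)\,n=\Omega(T)$. ∎
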